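\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\q}{\mathfrak{q}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\SC}{\mathscr{C}}
\newcommand{\SD}{\mathscr{D}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\ties}{ties}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Direct Proof of the Chinese Restaurant Franchise Representation
for Hierarchical Species Sampling Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bassetti, Casarin and
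Rossini that every hierarchical species sampling model can be generated
by a Chinese restaurant franchise. The model is written in terms of three
independent layers, namely table labels, dish labels and atoms. Revealing
the layers in this order gives the three factors in the law of the
franchise. The argument uses only independence and the definition of an
exchangeable partition probability function. In particular, it needs no
preliminary theory of species sampling from a non-diffuse base measure.
It applies to all partition laws and base measures allowed in the original
theorem, and also to hierarchies of any finite depth.
\end{abstract}

\section{Introduction}

Hierarchies of discrete random probability measures are a standard way to
let several groups of data have clusters in common. The best known is the
Hierarchical Dirichlet Process (HDP) of \citet{Teh06b}. \citet{BCR}
replace the Dirichlet process by a general species sampling random
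probability ($SSrp$) and study the model
\begin{equation}\label{hier}
\begin{split}
\xi_{i,j}\mid(p_1,\dots,p_I)&\stackrel{ind}{\sim}p_i,
   \qquad i=1,\dots,I,\quad j\ge1,\\
p_i\mid p_0&\stackrel{iid}{\sim}SSrp(\q,p_0),\\
p_0&\sim SSrp(\q_0,H_0).
\end{split}
\end{equation}
Here $\q$ and $\q_0$ are exchangeable partition probability functions
(EPPFs), and the probability measure $H_0$ may have atoms.

Their main result (Proposition~4; our numbering refers to the arXiv
version) is a Chinese restaurant franchise representation for such
Hierarchical Species Sampling Models (HSSMs). Regard the groups as
restaurants and the observations as customers. A finite sample can then be
produced by seating the customers of each restaurant at tables according
to $\q$, grouping all the tables into dishes according to $\q_0$, and
giving the dishes independent values with law $H_0$. Their distribution
theory and their Gibbs sampler rest on this result.

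For the HDP the representation is due to \citet{Teh06b}, who integrate out
the $p_i$ and then $p_0$ with the P\'olya urn. \citet{Cam19} obtain the
partition structure of hierarchical normalized random measures from the
properties of completely random measures. The general proof of \citet{BCR}
starts from a representation theorem for a single sequence with a
non-diffuse base measure, and joins the two levels by comparing expansions
over partitions. \citet{BL19} give a pathwise proof of the single-sequence
theorem, and \citet{BL21} extend it to exchangeable atoms, as they arise in
hierarchical models. See \citet{Fra25} for a wider class of partially
exchangeable models.

In this paper we prove the representation without passing through a
single-sequence theorem. In \eqref{hier}, customer $(i,j)$ picks an atom of
$p_i$, say the one with index $a_{i,j}$. The $k$-th atom of $p_i$ was in
turn picked from the atoms $Z_1,Z_2,\dots$ of $p_0$, say as the one with
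index $b_{i,k}$. Thus
\begin{equation}\label{labels}
\xi_{i,j}=Z_{b_{i,a_{i,j}}},
\end{equation}
and the three arrays $a$, $b$ and $Z$ are independent. The ties in each row
of $a$ have EPPF $\q$. Given $a$, the occupied tables read distinct entries
of $b$, whose ties have EPPF $\q_0$. Given $a$ and $b$, the dishes read
distinct entries of $Z$, which are i.i.d.\ with law $H_0$. These three
statements describe the franchise. Ties are only ever recorded between
integer labels, so it plays no role whether $p_0$ or $H_0$ has atoms.

The ingredients are known. For the HDP, \eqref{labels} is the two-level
stick-breaking construction used by \citet{Wang11}, and the reading of a
table as the index of an atom is familiar (see, e.g., \citealp{CD25}). The
observation that distinct indices, chosen independently of a sample, select
a sample of the same kind is the key step in Proposition~1 of \citet{BL19},
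which is the closest earlier argument. It also underlies the link found by
\citet{BLG03} between composition of bridges and the coagulation of
partitions of \citet{Pit99}. Our contribution is to apply its finite form
to the whole hierarchy at once, which removes the intermediate
representation theorems (see Remark~\ref{rem:compare}).

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:hssm} states
the representation and its extension to deeper hierarchies.
Section~\ref{sec:cluster} recovers the laws of the induced partition and of
the number of clusters. All proofs are in Appendix~\ref{app}, and they do
not depend on any of the results cited above.

\section{Background material}\label{sec:back}

We need only definitions; \citet{Pit96,Pit06} develops the theory behind
them. Observations take values in a measurable space $\XX$, which is
arbitrary except in Section~\ref{sec:cluster}.

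\subsection{Exchangeable partitions and labels}

Let $\CP_n$ be the set of partitions of $\{1,\dots,n\}$. The $|\pi|$ blocks
of $\pi\in\CP_n$ are numbered in the order of their least elements, and
$\SC_j(\pi)$ is the number of the block containing $j$. The same notation
is used for partitions of $\N=\{1,2,\dots\}$. We write
$\ties(x_1,\dots,x_n)$ for the partition in which $j$ and $l$ share a block
exactly when $x_j=x_l$.

A random partition $\Pi$ of $\N$, with restrictions $\Pi_n\in\CP_n$, is
\emph{exchangeable with EPPF} $\q$ if $\PP\{\Pi_n=\pi\}=\q(\pi)$ for all
$n$ and $\pi\in\CP_n$, where $\q(\pi)=\q(n_1,\dots,n_k)$ is a symmetric
function of the block sizes. So $\q$ is a probability distribution on each
$\CP_n$. A sequence $(a_j)_{j\ge1}$ of random positive integers is a
\emph{label sequence with EPPF} $\q$ if $\ties(a_1,\dots,a_n)$ has law $\q$
for every $n$. Every EPPF has a label sequence, namely $a_j=\SC_j(\Pi)$.

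\subsection{Species sampling random probabilities}

Let $w=(w_h)_{h\ge1}$ be random non-negative weights with sum one. By
\emph{draws from} $w$ we mean random integers which, given $w$, are
independent and equal to $h$ with probability $w_h$. The \emph{EPPF of}
$w$ is by definition that of a sequence of draws from $w$, that is
\[
\q(n_1,\dots,n_k)=\sum_{h_1,\dots,h_k\ \mathrm{distinct}}
\E\big[w_{h_1}^{n_1}\cdots w_{h_k}^{n_k}\big].
\]
If $w$ has EPPF $\q$, and $(Z_h)_{h\ge1}$ are i.i.d.\ with an arbitrary law
$H$ and independent of $w$, we write
$\sum_h w_h\delta_{Z_h}\sim SSrp(\q,H)$. The results below hold for any
choice of weights with the stated EPPFs.

\section{Hierarchical Species Sampling Models}\label{sec:hssm}

In this section we recall the definition of a HSSM, put it in the form
\eqref{labels} and state the main result.

\subsection{HSSM definition and label form}

\citet[Definition~3]{BCR} specify the model through its finite-dimensional
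distributions. This is slightly more general than \eqref{hier}, because
$\q$ need not be the EPPF of weights with sum one. We cover both
formulations.

\begin{definition}\label{def}
Let $\q$ be an EPPF and $p_0\sim SSrp(\q_0,H_0)$. An array
$[\xi_{i,j}]_{i\le I,\,j\ge1}$ is a $HSSM(\q,\q_0,H_0)$ if, for all
$n_1,\dots,n_I$ and all measurable sets $A_{i,j}$,
\begin{multline}\label{fdd}
\PP\{\xi_{i,j}\in A_{i,j}:\ i\le I,\ j\le n_i\}\\
=\sum_{\pi_1\in\CP_{n_1},\dots,\pi_I\in\CP_{n_I}}\ \prod_{i=1}^I\q(\pi_i)\
\E\Bigg[\prod_{i=1}^I\prod_{B\in\pi_i}
p_0\Big(\bigcap_{j\in B}A_{i,j}\Big)\Bigg].
\end{multline}
\end{definition}

To construct such an array, take mutually independent random elements
$a_1,\dots,a_I$, $(w,b)$ and $Z$, where
\begin{itemize}
\item each $a_i=(a_{i,j})_{j\ge1}$ is a label sequence with EPPF $\q$;
\item $b=[b_{i,k}]_{i\le I,\,k\ge1}$ are draws from weights $w$ with EPPF
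$\q_0$;
\item $Z=(Z_h)_{h\ge1}$ are i.i.d.\ with law $H_0$.
\end{itemize}

\begin{proposition}\label{prop:labels}
Let $\xi_{i,j}$ be given by \eqref{labels}.
\begin{itemize}
\item[(i)] The array $[\xi_{i,j}]$ is a $HSSM(\q,\q_0,H_0)$.
\item[(ii)] Suppose that $a_i$ consists of draws from weights $w^{(i)}$,
the pairs $(w^{(i)},a_i)$ being i.i.d.\ and independent of $(w,b,Z)$. Then
$[\xi_{i,j}]$ follows the hierarchy \eqref{hier}.
\end{itemize}
\end{proposition}

Each of \eqref{hier} and \eqref{fdd} determines the law of the array. In
either formulation we may therefore assume that \eqref{labels} holds.
Proposition~\ref{prop:labels} corresponds to Propositions~2 and~3 of
\citet{BCR}.

\subsection{Chinese Restaurant Franchise representation}

Fix positive integers $n_1,\dots,n_I$ and put
$\CO=[\xi_{i,j}:i\le I,\ j\le n_i]$.

\begin{proposition}[\citealp{BCR}]\label{prop:main}
Let $[\xi_{i,j}]$ be a $HSSM(\q,\q_0,H_0)$, for instance a sample from
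\eqref{hier}. Take independently an exchangeable partition $\Pi^{(0)}$ with
EPPF $\q_0$, exchangeable partitions $\Pi^{(1)},\dots,\Pi^{(I)}$ with EPPF
$\q$, and an i.i.d.\ sequence $(\phi_d)_{d\ge1}$ with law $H_0$. Set
\[
c_{i,j}=\SC_j\big(\Pi^{(i)}\big),\qquad
\SD(i,c)=\sum_{l<i}\big|\Pi^{(l)}_{n_l}\big|+c,\qquad
d^*_{i,j}=\SC_{\SD(i,c_{i,j})}\big(\Pi^{(0)}\big).
\]
Then $\CO$ is distributed as $[\phi_{d^*_{i,j}}:i\le I,\ j\le n_i]$.
\end{proposition}

The last array involves only finitely many tables and dishes. Call
$(\pi_1,\dots,\pi_I,\pi_0,x)$ a \emph{configuration} if
$\pi_i\in\CP_{n_i}$ for $i=1,\dots,I$,
$\pi_0\in\CP_{|\pi_1|+\dots+|\pi_I|}$ and $x\in\XX^{|\pi_0|}$. The array
\emph{served} by this configuration has $(i,j)$ entry
\begin{equation}\label{serve}
x_{\SC_r(\pi_0)},\qquad\text{where}\quad r=\sum_{l=1}^{i-1}|\pi_l|+\SC_j(\pi_i).
\end{equation}
Restrict $\Pi^{(i)}$ to the $n_i$ customers, $\Pi^{(0)}$ to the resulting
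tables, and $(\phi_d)$ to the resulting dishes. This gives a configuration
which serves $[\phi_{d^*_{i,j}}]$ and which, by independence, has law
\begin{equation}\label{product}
\prod_{i=1}^I\q(\pi_i)\ \cdot\ \q_0(\pi_0)\ \cdot\
H_0^{\otimes|\pi_0|}(dx).
\end{equation}
The proof of Proposition~\ref{prop:main} reads these three factors off the
three layers $a$, $b$ and $Z$.

\begin{example}[A single sequence]\label{ex:single}
Let $I=1$ and let $\q$ be the EPPF of the partition into singletons. Then
\eqref{fdd} describes a conditionally i.i.d.\ sample from $p_0$, and
Proposition~\ref{prop:main} says that it is distributed as
$(\phi_{\SC_j(\Pi^{(0)})})_j$, whatever $H_0$ is. This is the
single-sequence theorem of \citet[Proposition~1]{BCR}.
\end{example}

\begin{remark}\label{rem:compare}
\citet{BCR} first prove the statement of Example~\ref{ex:single}, by
expanding two laws over partitions. They apply it with the random base
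measure $p_0$ (Proposition~2), merge the groups into one exchangeable
sequence by another expansion (Lemma~5), and apply it again with base
measure $H_0$ (Proposition~4). \citet{BL19} replace the first of these
steps by the construction of a rearranged infinite sequence of atoms,
completed with the unused ones when there are finitely many blocks, which
is i.i.d.\ and independent of the partition. In the present proof the
single-sequence theorem is a consequence and not a step. No infinite
sequence is rearranged and no merging lemma is needed. A sum over
partitions appears only in checking Definition~\ref{def}, which is stated
as such a sum, and a reader who starts from \eqref{hier} can skip that
check.
\end{remark}

\subsection{Deeper hierarchies}

Each further random measure in the hierarchy contributes one more factor to
\eqref{product}. Consider a finite tree with root $0$. Give each vertex $v$
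the EPPF $\q_v$ of some random weights and a finite, possibly empty, set
$O_v$ of observation indices, these sets being disjoint. Draw
$p_0\sim SSrp(\q_0,H_0)$. Given the earlier generations, draw the measures
of the next one independently, with $p_u\sim SSrp(\q_u,p_v)$ when $u$ is a
child of $v$. Given all the measures, let the observations $\xi_s$ be
independent, with law $p_v$ for $s\in O_v$.

\begin{proposition}\label{prop:tree}
The observations are distributed as the output of the following scheme.
Visit the vertices in a fixed order in which children precede their parent.
The customers of $v$ are the elements of $O_v$ and the tables of the
children of $v$. Given the previous steps, split these customers, if there
are any, into tables by a partition with law $\q_v$. Finally, give the
tables of the root i.i.d.\ values with law $H_0$, and let every customer
inherit the value of its table.
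\end{proposition}

For Pitman--Yor EPPFs this is the scheme used by \citet{Teh06a}.

\section{Induced partition and number of clusters}\label{sec:cluster}

Let $\XX$ now be Polish. We record how the finite-sample distributions of
\citet{BCR} follow from \eqref{product}. These deductions are essentially
theirs. Let $\Pi^*$ be the partition of $\{(i,j):i\le I,\ j\le n_i\}$
defined by the ties in $\CO$, and identify a block $B$ of $\pi_i$ with
$\{i\}\times B$.

\begin{corollary}\label{cor:part}
If $H_0$ is diffuse and $\pi^*$ has $D$ blocks, then
\[
\PP\{\Pi^*=\pi^*\}=\sum_{\pi_1,\dots,\pi_I}
\q_0(m_1,\dots,m_D)\prod_{i=1}^I\q(\pi_i).
\]
The sum is over the $\pi_i\in\CP_{n_i}$ each of whose blocks lies inside a
block of $\pi^*$, and $m_d$ is the total number of their blocks inside the
$d$-th block of $\pi^*$.
\end{corollary}

Let $q_n(k)$ and $q^{(0)}_n(k)$ be the masses that $\q$ and $\q_0$ give to
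$\{\pi\in\CP_n:|\pi|=k\}$. Let $H_0^*(d|k)$ be the probability that $k$
independent variables with law $H_0$ take exactly $d$ values.

\begin{corollary}\label{cor:number}
For any $H_0$ and any non-empty $J\subseteq\{1,\dots,I\}$, the number
$\tilde D_J$ of distinct values among the $\xi_{i,j}$ with $i\in J$ and
$j\le n_i$ satisfies
\[
\PP\{\tilde D_J=d\}=\sum_{\substack{(m_i)_{i\in J}\\1\le m_i\le n_i}}
\Big(\prod_{i\in J}q_{n_i}(m_i)\Big)
\sum_{k=d}^{m}q^{(0)}_m(k)\,H_0^*(d|k),
\qquad m=\sum_{i\in J}m_i .
\]
\end{corollary}

\begin{remark}
A set of size $n$ has $n!/\prod_j\lambda_j!\,(j!)^{\lambda_j}$ partitions
with $\lambda_j$ blocks of size $j$ for each $j$. Collecting equal terms in
Corollary~\ref{cor:part} by this count gives Proposition~5 of \citet{BCR}.
Corollary~\ref{cor:number}, with $J=\{i\}$ and $J=\{1,\dots,I\}$, gives the
marginal and total distributions in their Propositions~6 and~7. For
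normalized random measures with diffuse $H_0$, these laws are due to
\citet{Cam19}.
\end{remark}

\section{Conclusions}

A hierarchical species sampling model and its Chinese restaurant franchise
are two descriptions of the same independent arrays. Revealing the arrays
from the atoms down to the customers gives the hierarchy of random
measures, and revealing them in the opposite order gives the franchise.
This explains why the representation holds for every base measure, every
choice of EPPFs and every finite depth.

\appendix

\section{Proofs of the results}\label{app}

\subsection{Proofs for Section~\ref{sec:hssm}}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Put $p_0=\sum_hw_h\delta_{Z_h}$ and $\zeta_{i,k}=Z_{b_{i,k}}$, so that
$\xi_{i,j}=\zeta_{i,a_{i,j}}$. Given $(w,Z)$, the $\zeta_{i,k}$ are i.i.d.\
with law $p_0$ and independent of $a=(a_1,\dots,a_I)$.

(i) Given $(a,w,Z)$, the probability of the event in \eqref{fdd} is
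therefore the product in square brackets, evaluated at
$\pi_i=\ties(a_{i,1},\dots,a_{i,n_i})$. These partitions have law $\q$ and
are independent of each other and of $p_0$. Taking expectations gives
\eqref{fdd}.

(ii) Given $(w,Z)$, the measures $p_i=\sum_kw^{(i)}_k\delta_{\zeta_{i,k}}$
are i.i.d.\ $SSrp(\q,p_0)$. Given $b$, $Z$ and all the weights, the
$\xi_{i,j}$ are independent with laws $p_i$. These two conditional laws
depend only on $p_0$ and on $(p_1,\dots,p_I)$ respectively, so \eqref{hier}
holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We may assume \eqref{labels}, and it suffices to find a configuration with
law \eqref{product} that serves $\CO$.
\begin{enumerate}
\item \emph{Tables.} Put $\tau_i=\ties(a_{i,1},\dots,a_{i,n_i})$ for
$i=1,\dots,I$. These partitions are independent with law $\q$. Let
$t_1,\dots,t_K$ be the distinct pairs among the $(i,a_{i,j})$, $j\le n_i$,
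in order of appearance, one restaurant after another.

\item \emph{Dishes.} Put $\tau_0=\ties(b_{t_1},\dots,b_{t_K})$. Given $a$,
the indices $t_1,\dots,t_K$ are fixed and distinct, and $(w,b)$ keeps its
law. Hence $b_{t_1},\dots,b_{t_K}$ are $K$ draws from $w$, and $\tau_0$ has
conditional law $\q_0$ on $\CP_K$. Let $h_1,\dots,h_D$ be the distinct
values of these draws, in order of appearance.

\item \emph{Values.} Put $\psi=(Z_{h_1},\dots,Z_{h_D})$. Given $(a,b)$, the
indices $h_1,\dots,h_D$ are fixed and distinct, and $Z$ keeps its law.
Hence $\psi$ has conditional law $H_0^{\otimes D}$.
\end{enumerate}
Since $K=|\tau_1|+\dots+|\tau_I|$ and $D=|\tau_0|$, the three steps show
that $(\tau_1,\dots,\tau_I,\tau_0,\psi)$ has law \eqref{product}. By the
choice of the orderings, $(i,a_{i,j})=t_r$ for
$r=\sum_{l=1}^{i-1}|\tau_l|+\SC_j(\tau_i)$, and
$b_{t_r}=h_{\SC_r(\tau_0)}$. Thus
$\xi_{i,j}=Z_{b_{t_r}}=\psi_{\SC_r(\tau_0)}$, which is \eqref{serve}.
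\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $S_v$ be the disjoint union of $O_v$ and
$\{(u,k):u\text{ is a child of }v,\ k\ge1\}$. Independently over $v$, take
weights $w^{(v)}$ with EPPF $\q_v$ and draws $(a_s)_{s\in S_v}$ from them.
Take $Z_1,Z_2,\dots$ i.i.d.\ with law $H_0$ and independent of all these.
Starting from the root, define
\[
X_{(0,k)}=Z_k,\qquad X_s=X_{(v,a_s)}\quad(s\in S_v),\qquad
p_v=\sum_kw^{(v)}_k\delta_{X_{(v,k)}}.
\]

First reveal the variables downwards. Condition on $Z$, on the weights of
the generations up to $g$, and on the draws from the weights of the
generations before $g$. This fixes the measures up to generation $g$. The
variables $X_s$, for $s\in S_v$ and $v$ in generation $g$, are then
independent with respective laws $p_v$, and independent of the weights of
generation $g+1$. So the measures have the required joint law. Given
everything except the labels $a_s$ of the observation indices, the
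corresponding $X_s$ are independent, with law $p_v$ for $s\in O_v$. We may
therefore take $\xi_s=X_s$.

Now reveal the variables upwards, in the order of the visit. Seat two
customers $s,s'$ of $v$ together when $a_s=a_{s'}$, and name their table
$(v,a_s)$. Given the draws at the vertices already visited, the customers
of $v$ are fixed distinct elements of $S_v$, so their partition has law
$\q_v$. Given all the draws, the tables of the root carry distinct entries
of $Z$, which are i.i.d.\ with law $H_0$. Finally, $X_s=X_{(v,a_s)}$ says
that each customer inherits the value of its table.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cluster}}

\begin{proof}[Proof of Corollary~\ref{cor:part}]
Under \eqref{product} the coordinates of $x$ are almost surely distinct. So
two customers are served the same value exactly when their tables lie in
the same block of $\pi_0$. The resulting partition can equal $\pi^*$ only
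if every table lies inside a block of $\pi^*$. In that case exactly one
$\pi_0$ produces $\pi^*$, and its block sizes are $m_1,\dots,m_D$. Summing
\eqref{product} over these configurations gives the formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:number}]
The rows of \eqref{labels} indexed by $J$ form an array of the same type,
so we may take $J=\{1,\dots,I\}$. Every coordinate of $x$ is served to some
customer, hence $\tilde D_J$ is distributed as the number of distinct
coordinates of $x$ under \eqref{product}. Splitting according to
$|\pi_i|=m_i$ and $|\pi_0|=k$ gives the formula.
\end{proof}

\end{document}
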